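\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textup{\textsc{Local}}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\pal}{\Psi}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\poly}{poly}

\title{Distributed $\Delta^{1+\eps}$-Coloring in $O(\log_\Delta n)$ Deterministic Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic \LOCAL algorithm that colors any $n$-node graph of maximum degree $\Delta$ from lists of size $\Delta^{1+\eps}$ in $O(\log_\Delta n)$ rounds, for every constant $\eps>0$. This is constant time when $\Delta\ge n^{\Omega(1)}$. The previous general bounds were $O(\log\Delta\log n)$ (Barenboim and Elkin \cite{BE11}) and $\tilde O(\log^{5/3}n)$ (Ghaffari and Grunau \cite{GG24}). With randomization we need $O(1+\log_\Delta\log n)$ rounds. This is constant as soon as $\Delta\ge(\log n)^{\Omega(1)}$, far below the degrees required by earlier ultrafast algorithms.

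Both results rest on a general trade-off. Suppose that one random color trial gives each node at most $1/s$ conflicts in expectation. We color such an instance deterministically in $O(1+\log_s n)$ rounds if $s\ge\log^{1+\eps}n$, and with high probability in $O(1+\log_s\log n)$ rounds if $s\ge(\log\log n)^{1+\eps}$. Both bounds are optimal for this class of instances. For lists of size $(1+\eps)\deg$ we obtain $O(\log n\log\log n)$ deterministic rounds.

The main tool is a deterministic form of palette sparsification. Our algorithms use unbounded messages and local computation, and they do not cover general lists of size $\deg+1$.
\end{abstract}

\tableofcontents

\section{Introduction and Related Work}
\label{sec:intro}

In distributed list coloring, each node $v$ of a network $G=(V,E)$ holds a palette $\pal_v$ and must choose from it a color that none of its neighbors chooses. We write $n$ for the number of nodes, $d_v$ for the degree of $v$, and $\Delta$ for the maximum degree. We work in the \LOCAL model \cite{Lin92}. Nodes have distinct identifiers, compute without restriction, and send messages of any size to their neighbors in synchronous rounds. Larger palettes make the problem easier, and this paper is about how many rounds they save.

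\paragraph{Deterministic coloring.}
Linial \cite{Lin92} colored every graph with $O(\Delta^2)$ colors in $O(\log^* n)$ rounds, and asked whether polylogarithmic time allows fewer colors. Barenboim and Elkin \cite{BE11} showed that it does, with $O(\Delta^{1+\eps})$ colors in $O(\log\Delta\log n)$ rounds. Palettes of size $d_v+1$ can now be handled in $O(\log^2\Delta\log n)$ rounds \cite{GK21} and in $\tilde O(\log^{5/3}n)$ rounds \cite{GG24}. For small degrees there are bounds of $O(\sqrt\Delta+\log^*n)$ for $\Delta+1$ colors \cite{FK26} and $O(\Delta^{(1-\eps)/2}+\log^*n)$ for $O(\Delta^{1+\eps})$ colors \cite{Mau21}. None of these bounds improves as the degree grows. At $\Delta=n^{1/10}$, for example, we know of no earlier deterministic algorithm that uses $\Delta^{1.99}$ colors and $o(\log n)$ rounds.

\paragraph{Ultrafast randomized coloring and its degree threshold.}
For randomized algorithms a high degree is an advantage. Schneider and Wattenhofer \cite{SW10} let nodes try many colors at once, which colors a graph with $O(\Delta+\log^{1+\eps}n)$ colors in $O(\log^*n)$ rounds. Following work of Chang, Li, and Pettie \cite{CLP20}, Halld\'orsson, Kuhn, Nolin, and Tonoyan \cite{HKNT22} achieved $O(\log^*n)$ rounds for $(\deg+1)$-list coloring when all degrees are at least $\log^7n$, and for $(\Delta+1)$-coloring when $\Delta\ge\log^{2+\eps}n$. They asked whether the degree requirement can be lowered.

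These algorithms rely on concentration within a single neighborhood, which gives high probability only from degree about $\log n$ upwards. At lower degrees one shatters the graph into components of polylogarithmic size and colors those deterministically \cite{BEPS16}, at a cost of $\poly(\log\log n)$ rounds. Many spare colors were not known to avoid this cost. At $\Delta=\sqrt{\log n}$, both \cite{Lin92} and \cite{SW10} use $\Omega(\Delta^2)$ colors.

\paragraph{Color degrees and arboricity.}
Palettes may also be compared with parameters smaller than the degree. If each color of $\pal_v$ lies in at most $d$ neighboring palettes, then palettes of size $O(d)$ admit a coloring \cite{Ree99,Hax01}. Distributed algorithms for this setting use the Lov\'asz Local Lemma \cite{CPS17,FG17}. Graphs of arboricity $a$ can be colored with $O(a^{1+\eps})$ colors in $O(\log a\log n)$ deterministic rounds \cite{BE11}, and with $O(ta\log n)$ colors in $O(\log_tn+\log^*n)$ randomized rounds \cite{BCG20}.

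\paragraph{Lower bounds.}
Coloring trees with $q$ colors takes $\Omega(\log_q n)$ rounds \cite{Lin92}. Balliu et al.\ \cite{BBD26} recently proved that $O(\Delta)$-coloring takes $\Omega(\min\{\log\Delta/\log\log\Delta,\ \log_\Delta n\})$ deterministic rounds. The same holds for randomized algorithms with $\log_\Delta\log n$ as the second term.

\subsection{Our Contributions}

If every node tries one uniformly random color from its palette, the expected number of neighbors in conflict with $v$ is
\[
 h_v=\sum_{u\in N(v)}\frac{|\pal_u\cap\pal_v|}{|\pal_u|\,|\pal_v|}\ .
\]
We call an instance \emph{$s$-loose} if $h_v\le 1/s$ for all $v$. This holds when $|\pal_v|\ge s\,d_v$ for all $v$. It also holds, whatever the degrees, when all palettes have size at least $sd$ and each color of $\pal_v$ lies in at most $d$ neighboring palettes.

Throughout, $\eps\in(0,1]$ is a constant on which hidden factors may depend, $n$ is sufficiently large, and the nodes know $n$ and the parameter $s$ (or $\Delta$). Our main technical theorem is the following.

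\begin{theorem}\label{thm:det}
There is an absolute constant $c_0$ such that, for $s\ge c_0\log n$, every $s$-loose instance can be colored deterministically in
\[
 O\left(1+\frac{\log n}{\log(s/\log n)}\right)
\]
rounds of \LOCAL. For $s\ge\log^{1+\eps}n$, this is $O(1+\log_s n)$.
\end{theorem}

In particular, for every $t\ge1$, palettes of size $c_0\,d_v\,n^{1/t}\log n$ allow $O(t)$ deterministic rounds. With randomization, $\log n$ takes the place of $n$.

\begin{theorem}\label{thm:rand}
For $s\ge(\log\log n)^{1+\eps}$, every $s$-loose instance can be colored in $O(1+\log_s\log n)$ rounds of \LOCAL, w.h.p.
\end{theorem}

So every graph can be colored in constant time from palettes of size $d_v\log^\eps n$, with no lower bound on the degrees. The bounds $O(1+\log_sn)$ and $O(1+\log_s\log n)$ are both optimal for $s$-loose instances, by a reduction from sinkless orientation (Proposition~\ref{prop:lower}).

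When the palettes exceed the degrees, we can go down to a constant ratio.

\begin{theorem}\label{thm:small}
Let $s\ge1+\eps$. Every instance with $|\pal_v|\ge s\,d_v$ for all $v$ can be colored deterministically in
\[
 O\left(1+\log_sn\cdot\left(1+\frac{\log\log n}{\sqrt s}\right)\right)
\]
rounds of \LOCAL. This is always $O(\log n\log\log n)$, and it is $O(1+\log_sn)$ for $s\ge(\log\log n)^2$.
\end{theorem}

Together these theorems give the result of the title, for all degrees.

\begin{corollary}\label{cor:main}
Let $2\le\Delta\le n$. Graphs of maximum degree at most $\Delta$ can be colored from arbitrary palettes of size at least $\Delta^{1+\eps}$ in $O(\log_\Delta n)$ rounds deterministically, and in $O(1+\log_\Delta\log n)$ rounds w.h.p.
\end{corollary}

\paragraph{Sparse graphs.}
The algorithm of Theorem~\ref{thm:det} also works when palettes are large compared with the arboricity.

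\begin{corollary}\label{cor:arb}
For $s\ge\log^{1+\eps}n$, graphs of arboricity at most $a\le n$ can be colored deterministically from palettes of size at least $sa$ in $O(1+\log_sn)$ rounds. In particular, if $a\ge\log^{2/\eps}n$, then palettes of size at least $a^{1+\eps}$ allow $O(\log_an)$ rounds.
\end{corollary}

The last bound is optimal by Linial's lower bound for trees.

\paragraph{What remains open.}
We do not lower the degree threshold of \cite{HKNT22} for palettes of size exactly $d_v+1$. Our results show that there is no threshold at $\log n$ once the palettes are larger by a factor $\Delta^\eps$. We also do not claim that Theorem~\ref{thm:small} or Corollary~\ref{cor:main} is optimal. The lower bound of \cite{BBD26} is stated for $O(\Delta)$ colors, and the hard instances of Proposition~\ref{prop:lower} have nodes whose palette size equals their degree.

\section{Technical Overview}
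\label{sec:overview}

This section is informal. It explains the obstacle to derandomizing color trials and how we get around it.

\paragraph{Fixed samples.}
In a multiple color trial \cite{SW10}, each node samples $\ell$ colors and keeps one that no uncolored neighbor has sampled. The simplest deterministic substitute fixes a sample for each identifier in advance. This is how Linial's algorithm works, and one such round cannot beat $\Omega(\Delta^2)$ colors \cite{HKMS16}. The difficulty is that the graph is chosen after the samples. A union bound over graphs pays about $\Delta\log n$ bits per node, while the failure probability of a trial has an exponent of only about $\ell$.

\paragraph{Expanding samples.}
We ask for less than success at every node. Our samples will have the property that, for \emph{every} set $F$ of participating nodes, all but an $O(1/K)$ fraction of $F$ succeeds. The same samples can then be reused until every node is colored, which takes $O(\log_Kn)$ rounds. This is the unique-neighbor peeling known from expander-based algorithms for memory access and renaming \cite{UW87,CK08}. There the expander is fixed in advance. Ours depends on the input graph and has to be built locally.

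If the property fails, ball growing \cite{Awe85} finds a violation inside a ball of radius $O(\log_Kn)$. For $\ell=\Theta(K^2\log n)$, a given violation on $y$ nodes has probability at most $n^{-10y}$. This pays for a union bound over sets of nodes, and for polynomially many further options at each node. It still does not pay for a union bound over graphs.

\paragraph{Vetoes.}
We use the spare options to give each identifier $n^5$ candidate samples. In a fixed graph, the expected number of violations, over all choices of candidates, is below $1/2$. Violations that use disjoint candidates are independent, so $n^4$ disjoint ones exist with probability at most $2^{-n^4}$. This is small enough for a union bound over all graphs.

In the actual graph, each node finds a maximal family of disjoint violations in its ball and vetoes the candidates they use. Every node retains a candidate, and \emph{any} selection of retained candidates is free of violations. Hence nodes with overlapping balls never have to agree on anything, and no leader election or network decomposition is needed.

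Precomputed candidates that are pruned by nearby nodes appear in \cite{Lin92,FHK16,MT20}, where they resolve conflicts between two neighbors. The union bound over all instances is as in \cite{CKP19}, and the bound on disjoint occurrences is that of Erd\H{o}s and Tetali \cite{ET90}. What we add is their use on constraints that involve arbitrarily many nodes.

\subsection{Algorithm Outline}

For loose instances, each node discards its heavy colors, using the color weight of \cite{HKNT22}. The nodes then compute expanding samples and repeat the trial (Section~\ref{sec:loose}).

When $s$ is below $\log n$, the samples of the neighbors may cover a whole palette. We then give the nodes priorities according to an arbdefective coloring. Coloring its classes one at a time would multiply the running time by their number. We run all classes concurrently and show that their cost is only additive (Section~\ref{sec:small}).

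The randomized algorithm shatters the instance in $O(1)$ rounds while keeping it loose, and then calls the deterministic one (Section~\ref{sec:rand}). The construction of the samples is deferred to Section~\ref{sec:samples}.

\section{Preliminaries and Definitions}
\label{sec:prelims}

\paragraph{Conventions.}
Logarithms without a base are binary. Palettes are finite nonempty sets of integers. We write $\Ball(w,r)$ for the set of nodes within distance $r$ of $w$. By w.h.p.\ we mean with probability $1-n^{-c}$, for any desired constant $c$.

Our deterministic algorithms assume only that \emph{each connected component has at most $n$ nodes and identifiers have at most $n$ bits}. This lets us apply them to shattered components without renaming the nodes. For the randomized algorithms, $n$ bounds the size of the whole graph and identifiers have $O(\log n)$ bits.

\subsection{Color Weights}

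\begin{definition}[Color weight \cite{HKNT22}]
The \emph{weight} of a color $c\in\pal_v$ is
\[
 H_v(c)=\sum_{u\in N(v):\,c\in\pal_u}\frac1{|\pal_u|}\ .
\]
An instance has \emph{weights at most $\omega$} if $H_v(c)\le\omega$ for all $v$ and all $c\in\pal_v$.
\end{definition}

Exchanging the order of summation gives
\begin{equation}\label{eq:sum}
 \sum_{c\in\pal_v}H_v(c)=\sum_{u\in N(v)}\frac{|\pal_u\cap\pal_v|}{|\pal_u|}=h_v\,|\pal_v|\le d_v\ .
\end{equation}
We will use several times that the weights at most double if every node keeps at least half of its palette.

\begin{lemma}\label{lem:light}
Let $s\le n$. In $O(1)$ rounds, the palettes of an $s$-loose instance can be replaced by nonempty subsets of size at most $n^2$ such that the weights are at most $8/s$.
\end{lemma}
\begin{proof}
Truncate each palette larger than $n^2$ to exactly $n^2$ colors. A term of $h_v$ that involves a truncated palette is now at most $1/n^2$, and the other terms are unchanged. So $h_v\le1/s+1/n\le2/s$. Each node then discards its colors of weight above $4/s$. By \eqref{eq:sum} it keeps at least half of its palette, so the new weights are at most $8/s$.
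\end{proof}

\subsection{Samples and Trials}

Fix a constant $\gamma\in(0,1]$ and an integer $K\ge4$, and set
\begin{equation}\label{eq:params}
 \beta=\gamma/18,\qquad \ell=\lceil 30K^2\log n/\gamma\rceil\ .
\end{equation}
Each node $v$ is given a set $N^+(v)\subseteq N(v)$ of neighbors to which it yields.

Number the colors of $\pal_v$ by $0,\dots,|\pal_v|-1$ in increasing order. A \emph{sample} of $v$ is a sequence of $\ell$ colors from $\pal_v$, with repetitions allowed. Its $j$-th \emph{rotation} is obtained by adding $j$ to the number of each entry, modulo $|\pal_v|$. Rotations other than the $0$-th are needed only in Section~\ref{sec:small}.

\begin{definition}[Trials, swamped and unlucky nodes]
Suppose that each node has a sample. A \emph{trial} consists of a set $F\subseteq V$ and, for each $v\in F$, a rotation $B_v$ of its sample. The \emph{contested} colors of $v\in F$ are
\[
 \Gamma(v)=\{c\in\pal_v : c\text{ occurs in }B_u\text{ for some }u\in N^+(v)\cap F\}\ .
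\]
Node $v$ is \emph{swamped} if $|\Gamma(v)|>\beta|\pal_v|$. It is \emph{unlucky} if it is not swamped and at least $\gamma\ell$ entries of $B_v$ lie in $\Gamma(v)$.
\end{definition}

\begin{definition}[Expanding samples]
The samples are \emph{$K$-expanding} if, in every trial $(F,(B_v)_{v\in F})$, at most $|F|/K$ nodes are unlucky.
\end{definition}

The next proposition is the core of the paper. It assumes no relation between palettes and degrees. Its proof is in Section~\ref{sec:samples}.

\begin{proposition}\label{prop:samples}
For any graph, any palettes of size at most $n^2$, and any sets $N^+(v)$, the nodes can compute $K$-expanding samples deterministically in $O(1+\log_Kn)$ rounds.
\end{proposition}

The swamped nodes are controlled by the weights.

\begin{lemma}\label{lem:cover}
Suppose that the weights are at most $\omega$. Consider a trial, a set $U\subseteq F$, and $\alpha>0$. There are at most $\ell\omega|U|/\alpha$ nodes $v$ for which the sequences $B_u$, $u\in N(v)\cap U$, together contain more than $\alpha|\pal_v|$ distinct colors of $\pal_v$.
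\end{lemma}
\begin{proof}
Let $f_v$ be the fraction of $\pal_v$ that these sequences contain. An entry $c$ of $B_u$ adds at most $1/|\pal_v|$ to $f_v$ for each $v\in N(u)$ with $c\in\pal_v$, and nothing for other $v$. In total it adds at most $H_u(c)\le\omega$ to $\sum_vf_v$. Hence $\sum_vf_v\le\ell\omega|U|$.
\end{proof}

\section{Coloring Loose Instances}
\label{sec:loose}

We may assume $s\le n$, since the claimed running time is already constant at $s=n$. Let $c_0=64\cdot5000$, and take
\[
 \gamma=1,\qquad N^+(v)=N(v),\qquad K=\left\lfloor\left(\frac{s}{5000\log n}\right)^{1/3}\right\rfloor\ge4\ .
\]
Then $\beta=1/18$ and $\ell\le31K^2\log n$, so
\begin{equation}\label{eq:K}
 \frac{8\ell}{\beta s}\le\frac{4464\,K^2\log n}{5000\,K^3\log n}\le\frac1K\ .
\end{equation}

\begin{algorithm}[H]
\caption{Coloring an $s$-loose instance}\label{alg:loose}
\begin{algorithmic}[1]
\STATE Restrict the palettes by Lemma~\ref{lem:light}.
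\STATE Compute $K$-expanding samples $B_v$ and exchange them with all neighbors.
\FOR{$\lfloor2\log_Kn\rfloor+1$ iterations}
\STATE Each uncolored $v$ takes a color of $B_v$ that occurs in no sample of an uncolored neighbor, if there is one, and informs its neighbors.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The coloring is proper. Indeed, if $u$ and $v$ are adjacent and $u$ is colored no later than $v$, then the color of $u$ does not occur in $B_v$.

Fix a connected component, and let $F$ be its set of uncolored nodes at the start of an iteration. The iteration is a trial on $F$. A node that stays uncolored has all $\ell$ of its entries contested, so it is swamped or unlucky. At most $|F|/K$ nodes are unlucky. By Lemma~\ref{lem:cover} with $U=F$, $\omega=8/s$ and $\alpha=\beta$, and by \eqref{eq:K}, at most $|F|/K$ nodes are swamped.

Thus at most $2|F|/K\le|F|/\sqrt K$ nodes stay uncolored, and none is left when the loop ends. The algorithm takes $O(1+\log_Kn)$ rounds, and $\log K=\Omega(\log(s/\log n))$. Finally, $s\ge\log^{1+\eps}n$ implies $s/\log n\ge s^{\eps/(1+\eps)}$.
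\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arb}]
Again assume $s\le n$. In place of the first step of Algorithm~\ref{alg:loose}, truncate each palette larger than $n^2$ to $n^2\ge sa$ colors. Any set $F$ spans at most $a|F|$ edges, so every trial satisfies
\[
 \sum_{v\in F}\frac{|\Gamma(v)|}{|\pal_v|}\le\frac{\ell\cdot2a|F|}{sa}=\frac{2\ell|F|}{s}\ .
\]
By \eqref{eq:K}, at most $|F|/K$ nodes are swamped. The rest of the proof of Theorem~\ref{thm:det} is unchanged. For the last claim, take $s=a^\eps\ge\log^2n$.
\end{proof}

\paragraph{Limitation result.}
A \emph{sinkless orientation} of a graph of maximum degree $D\ge3$ gives an outgoing edge to every node of degree $D$. Computing one takes $\Omega(\log_Dn)$ deterministic and $\Omega(\log_D\log n)$ randomized rounds \cite{BFH16,CKP19,CHL20}.

\begin{proposition}\label{prop:lower}
For $s\ge3$, coloring $s$-loose instances takes $\Omega(\log_sn)-O(1)$ deterministic rounds and $\Omega(\log_s\log n)-O(1)$ randomized rounds.
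\end{proposition}
\begin{proof}
Let $D=\lceil s\rceil$ and take a graph of maximum degree $D$. Let $\pal_v$ consist of the edges at $v$, padded to size $D$ with colors private to $v$. Adjacent palettes share exactly one color, so $h_v\le D/D^2\le1/s$.

In a proper coloring, each node of degree $D$ chooses one of its edges, and no edge is chosen twice. Orient each chosen edge away from the node that chose it, and the other edges by identifier. The result is sinkless, and the reduction costs $O(1)$ rounds.
\end{proof}

\section{Coloring with Small Slack}
\label{sec:small}

We now prove Theorem~\ref{thm:small}. For $s\ge\log^2n$ it follows from Theorem~\ref{thm:det}, so let $1+\eps\le s<\log^2n$. Isolated nodes take any color, and we ignore them.

\subsection{Palettes and Priorities}

Truncate each palette larger than $n^2$ to $n^2$ colors, which preserves $|\pal_v|\ge s\,d_v$. Each node then discards its colors of weight above $2/\eps$. By \eqref{eq:sum} it loses at most $\eps d_v/2$ colors, which is at most half of its palette. From now on $\pal_v$ denotes the resulting palette. We have
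\begin{equation}\label{eq:smallpal}
 |\pal_v|\ge(1+\eps/2)\,d_v,\qquad |\pal_v|\ge s\,d_v/2,\qquad H_v(c)\le4/\eps\quad(c\in\pal_v)\ .
\end{equation}
Set $\gamma=\eps/3$ and $K=\max\{4,\lfloor s^{1/4}\rfloor\}$, and define $\beta$ and $\ell$ by \eqref{eq:params}.

A color of $\pal_v$ is \emph{available} if no neighbor of $v$ has been colored with it. At any time, the available fraction of $\pal_v$ is at least $1-1/(1+\eps/2)\ge\gamma$. As a sample runs through its rotations, each entry takes each color of $\pal_v$ exactly once. So some rotation has at least $\gamma\ell$ available entries.

The priorities come from an arbdefective coloring. The next lemma is the method of Barenboim, Elkin, and Goldenberg \cite{BEG18} with individual degrees in place of $\Delta$. We prove it in Appendix~\ref{app:classes}.

\begin{lemma}\label{lem:classes}
For every integer $q\ge1$, the nodes can compute in $O(q+\log^*n)$ deterministic rounds a partition $V_1,\dots,V_p$ of $V$ with $p=O(q)$, and an orientation of the edges inside each class, such that each node $v$ has at most $d_v/q$ out-neighbors in its class.
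\end{lemma}

We apply it with $q=\lceil4\ell/(\beta s)\rceil$. For $v\in V_i$, let $N^+(v)$ consist of its neighbors in $V_1\cup\dots\cup V_{i-1}$ and its out-neighbors in $V_i$. By \eqref{eq:smallpal}, in any trial these out-neighbors contest at most
\begin{equation}\label{eq:same}
 \ell\,d_v/q\le\beta s\,d_v/4\le\beta|\pal_v|/2
\end{equation}
colors of $v$.

\subsection{Running All Classes Concurrently}

\begin{algorithm}[H]
\caption{Coloring from palettes of size $s\,d_v$}\label{alg:small}
\begin{algorithmic}[1]
\STATE Restrict the palettes and compute the sets $N^+(v)$ as above.
\STATE Compute $K$-expanding samples.
\WHILE{$v$ is uncolored, at all nodes $v$ in parallel}
\STATE Choose a rotation $B_v$ with at least $\gamma\ell$ available entries, and send it to $N(v)$.
\STATE If $B_v$ has an available entry outside $\Gamma(v)$, take that color and inform $N(v)$.
\ENDWHILE
\end{algorithmic}
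\end{algorithm}

Here $\Gamma(v)$ refers to the trial formed by the currently uncolored nodes. Neighbors colored in different iterations get different colors, because only available colors are taken. Neighbors colored in the same iteration do too, because one of them yields to the other.

Fix a component. Let $u_i(t)$ be the number of its nodes in $V_1\cup\dots\cup V_i$ that are uncolored after $t$ iterations, with $u_0(t)=0$. Let $\lambda=8\ell/(\beta\eps)$.

\begin{lemma}\label{lem:rec}
For $1\le i\le p$ and $t\ge0$, we have $u_i(t+1)\le u_i(t)/K+\lambda\,u_{i-1}(t)$.
\end{lemma}
\begin{proof}
Let $F$ and $U$ be the sets counted by $u_i(t)$ and $u_{i-1}(t)$. Restrict the trial of iteration $t+1$ to $F$. This leaves $\Gamma(v)$ unchanged for $v\in F$, since no node yields to a later class.

A node of $F$ that stays uncolored has at least $\gamma\ell$ contested entries, so it is swamped or unlucky. At most $|F|/K$ nodes of $F$ are unlucky. If $v\in F$ is swamped, then by \eqref{eq:same} more than $\beta|\pal_v|/2$ of its colors are contested by neighbors in classes before its own. These neighbors lie in $U$. By Lemma~\ref{lem:cover} with $\omega=4/\eps$ and $\alpha=\beta/2$, there are at most $\lambda|U|$ such nodes.
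\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We claim that
\[
 u_i(t)\le n\,(K\lambda)^i\,(2/K)^t\ .
\]
This holds for $t=0$ and for $i=0$. In the inductive step, each of the two terms in Lemma~\ref{lem:rec} is at most $n(K\lambda)^i(2/K)^t/K$, which proves the claim. Since $2/K\le K^{-1/2}$, all nodes are colored after at most
\[
 2\log_Kn+2p\log_K(K\lambda)+1
\]
iterations.

We have $\log K=\Omega(\log s)$ and $\ell=O(\sqrt s\log n)$. As $s<\log^2n$, it follows that $p$ and $q$ are $O(\log n/\sqrt s)$ and that $\log(K\lambda)=O(\log\log n)$. The loop therefore takes
\[
 O\left(\log_sn+\frac{\log n}{\sqrt s}\cdot\frac{\log\log n}{\log s}\right)
\]
rounds. The first two steps take $O(q+\log^*n+\log_Kn)=O(\log_sn)$ rounds.
\end{proof}

\section{The Randomized Algorithm}
\label{sec:rand}

The pre-shattering phases below run for a constant number of rounds. The basic shattering lemma (Lemma~\ref{lem:shatter}) therefore applies, and the difficulties with longer phases identified in \cite{DGH26} do not arise.

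\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We may assume $s\le\log n$, since the claimed bound is constant at $s=\log n$. By Lemma~\ref{lem:light}, we may also assume that palettes have size at most $n^2$ and weights are at most $8/s$.

\paragraph{Sparsification.}
Let $L=\lceil\log^3n\rceil$. Each node $v$ keeps each of its colors independently with probability $\rho_v=\min\{1,L/|\pal_v|\}$. Call the result $\pal'_v$. By Lemma~\ref{lem:chernoff}, w.h.p.\ all nodes satisfy $\rho_v|\pal_v|/2\le|\pal'_v|\le2L$. The new weights then satisfy $H'_v(c)\le2Z_{v,c}$, where
\[
 Z_{v,c}=\sum_{u\in N(v):\,c\in\pal'_u}\frac1{\rho_u|\pal_u|}\ .
\]
This sum has expectation $H_v(c)\le8/s$. Nodes with $\rho_u=1$ contribute a fixed amount, and the others independently contribute $0$ or $1/L$. By Lemma~\ref{lem:chernoff}, $\Pr[Z_{v,c}>16/s]\le e^{-8L/(3s)}$. A union bound over the at most $n^3$ pairs $(v,c)$ shows that w.h.p.\ the new weights are at most $32/s$.

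Condition on these events, and delete every edge whose endpoints now have disjoint palettes. Each color of $\pal'_v$ lies in at most $2L\cdot32/s\le L$ neighboring palettes, so all degrees are at most $D=2L^2$. If $v$ still has a neighbor $u$, then they share a color $c$, and $1/|\pal'_v|\le H'_u(c)\le32/s$. Hence every non-isolated node has $|\pal'_v|\ge s/32$.

\paragraph{Shattering.}
Each node $v$ draws $k=\lfloor s/1000\rfloor$ colors from $\pal'_v$, independently and uniformly. Let $W_v$ be the set of colors of $\pal'_v$ drawn by its neighbors. We say that $v$ \emph{objects} if $|W_v|>|\pal'_v|/2$ or if all of its own draws lie in $W_v$.

An isolated node never objects. For any other node $v$, the number of draws by neighbors that land in $\pal'_v$ is a sum of independent indicators with mean
\[
 k\sum_{c\in\pal'_v}H'_v(c)\le0.032\,|\pal'_v|\ .
\]
By Lemma~\ref{lem:chernoff}, $v$ objects with probability at most $2^{-|\pal'_v|/2}+2^{-k}=2^{-\Omega(s)}$.

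Let $R$ consist of the objecting nodes and their neighbors. Every $v\notin R$ takes one of its draws outside $W_v$, which gives a proper partial coloring. The event $v\in R$ depends only on the draws within distance $2$ of $v$. Its probability is at most $(D+1)2^{-\Omega(s)}$, which is $D^{-\omega(1)}$ because $s\ge(\log\log n)^{1+\eps}$. By Lemma~\ref{lem:shatter}, w.h.p.\ every component induced by $R$ has $O(D^4\log n)$ nodes. This is at most $N=\lceil\log^{26}n\rceil$.

\paragraph{Post-shattering.}
Each node of $R$ removes from its palette the colors taken by its neighbors. An objecting node loses nothing, since it has no colored neighbor. Any other node loses only colors of $W_v$, hence at most half of its palette. The remaining instance has weights at most $64/s$, so it is $(s/64)$-loose by \eqref{eq:sum}.

Identifiers have $O(\log n)\le N$ bits. We can thus apply Theorem~\ref{thm:det} with $N$ in place of $n$ and $s/64$ in place of $s$. Since $s/\log N=\Omega(s^{\eps/(1+\eps)})$, this takes $O(1+\log_s\log n)$ rounds.
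\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $s=\Delta^\eps$. The palettes have more than $\Delta$ colors. So the instance can always be solved in $O(\Delta^2+\log^*n)$ rounds, by going greedily through the classes of Linial's coloring.

For the deterministic bound, use Theorem~\ref{thm:small} if $s\ge(\log\log n)^2$. Otherwise $\Delta<(\log\log n)^{2/\eps}$, and the greedy method takes $O(\log_\Delta n)$ rounds.

For the randomized bound, use Theorem~\ref{thm:rand} if $s\ge(\log\log n)^2$. If $\Delta$ is below a sufficiently large constant, use the greedy method. In the remaining case, each node draws $\lfloor s/2\rfloor$ colors independently, and takes one that no neighbor has drawn if it can. The neighbors draw at most half of its palette, so it fails with probability at most $2^{-\lfloor s/2\rfloor}$.

As $\Delta$ is large, Lemma~\ref{lem:shatter} applies. W.h.p.\ the uncolored components have $O(\Delta^2\log n)$ nodes, which is at most $N=\lceil\log^2n\rceil$. Their palettes retain at least $\Delta^{1+\eps}-\Delta\ge\Delta^{1+\eps/2}$ colors. The deterministic algorithm colors them in $O(\log_\Delta N)$ rounds.
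\end{proof}

\section{Sample Generation: Technical Details}
\label{sec:samples}

This section proves Proposition~\ref{prop:samples}. Let
\[
 \tau=n^4,\qquad m=n\tau=n^5\ .
\]

\subsection{Tables and Patterns}

A \emph{table} specifies a sequence in $\{0,\dots,P-1\}^\ell$ for every identifier, every palette size $P\le n^2$, and every index $i\in\{1,\dots,m\}$. There are finitely many tables. Through its identifier and its palette size, a node $v$ obtains $m$ samples from a table. We call the $i$-th of them the \emph{candidate} $(v,i)$.

\begin{definition}[Patterns]
A \emph{pattern} in a connected component consists of
\begin{itemize}
\item a nonempty set $Y$ of nodes of the component,
\item a subset $X\subseteq Y$ with $|X|\ge|Y|/K^2$, and
\item for each $v\in Y$, an index $i_v\in\{1,\dots,m\}$ and a shift $j_v\in\{0,\dots,|\pal_v|-1\}$.
\end{itemize}
The pattern \emph{uses} the candidates $(v,i_v)$ for $v\in Y$. Two patterns are \emph{disjoint} if they use no common candidate; they may share nodes.

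Given a table, consider the trial on $Y$ in which $B_v$ is the $j_v$-th rotation of candidate $(v,i_v)$. The pattern is \emph{bad} if every node of $X$ is unlucky in this trial.
\end{definition}

In a \emph{random table}, all entries of all sequences are independent and uniform.

\begin{lemma}\label{lem:pattern}
For a random table, a fixed pattern with $|Y|=y$ is bad with probability at most $n^{-10y}$.
\end{lemma}
\begin{proof}
A \emph{slot} of $v\in Y$ is one of the $\ell$ positions of $B_v$. The colors in all slots are independent, and the color in a slot of $v$ is uniform in $\pal_v$. Let $x=|X|$ and $b=\lceil\gamma\ell x/3\rceil$.

Suppose that the pattern is bad. Then at least $\gamma\ell x$ slots of nodes $v\in X$ hold a color of $\Gamma(v)$. From each such slot, draw one arc to a slot of a node in $N^+(v)\cap Y$ that holds the same color. The resulting digraph has no loops and out-degree at most $1$. Its underlying graph is therefore $2$-degenerate, and hence $3$-colorable. So there is a set $A$ of exactly $b$ slots of nodes in $X$, each with an arc to a slot outside $A$.

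For any set $A$ of slots and any $v\in X$, let $\Gamma_A(v)$ be the set of colors of $\pal_v$ that nodes of $N^+(v)\cap Y$ hold in slots outside $A$. Then $\Gamma_A(v)\subseteq\Gamma(v)$. Since unlucky nodes are not swamped, the set $A$ found above has two properties:
\begin{itemize}
\item[(i)] $|\Gamma_A(v)|\le\beta|\pal_v|$ for every $v\in X$;
\item[(ii)] every slot in $A$ holds a color of $\Gamma_A(v)$, where $v$ is the node it belongs to.
\end{itemize}

Now fix any set $A$ of $b$ slots of nodes in $X$, and reveal all slots outside $A$. This determines the sets $\Gamma_A(v)$, and thus whether (i) holds. If it does, then (ii) has conditional probability at most $\beta^b$. By a union bound over $A$, the pattern is bad with probability at most
\[
 \binom{\ell x}{b}\beta^b\le\left(\frac{e\ell x\beta}{b}\right)^b\le\left(\frac{3e\beta}{\gamma}\right)^b=\left(\frac e6\right)^b\le2^{-b}\ .
\]
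Finally, $b\ge\gamma\ell y/(3K^2)\ge10y\log n$ by \eqref{eq:params}.
\end{proof}

Call a table \emph{good} if no connected instance contains $\tau$ pairwise disjoint bad patterns. This ranges over all instances with at most $n$ nodes, identifiers of at most $n$ bits, palettes of size at most $n^2$, and arbitrary sets $N^+(v)$.

\begin{lemma}\label{lem:table}
A good table exists, and all nodes can compute the same good table without communication.
\end{lemma}
\begin{proof}
Fix an instance and take a random table. The number of patterns with $|Y|=y$ is at most $n^y\cdot2^y\cdot m^y\cdot(n^2)^y=(2n^8)^y$. By Lemma~\ref{lem:pattern},
\[
 \sum_\pi\Pr[\pi\text{ is bad}]\le\sum_{y\ge1}\left(\frac2{n^2}\right)^y\le\frac12\ .
\]
Whether a pattern is bad depends only on the candidates it uses. For pairwise disjoint patterns, these events are thus mutually independent. Summing over $\tau$-tuples of pairwise disjoint patterns, the instance contains $\tau$ pairwise disjoint bad ones with probability at most
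\[
 \Bigl(\sum_\pi\Pr[\pi\text{ is bad}]\Bigr)^\tau\le2^{-\tau}\ .
\]

The names of the colors play no role here. Which patterns are bad is determined by the table and by the \emph{type} of the instance. The type consists of the identifiers, the palette sizes, the sets $N^+(v)$, and the equivalence relation that tells which pairs (node, color number) denote the same color. There are at most $n^3$ such pairs, so a type can be written with $O(n^3\log n)$ bits. For large $n$ there are fewer than $2^\tau$ types. By a union bound, a random table is good with positive probability.

Goodness can be tested by enumerating the types. Given $n$, $K$ and $\gamma$, every node can therefore find the lexicographically first good table.
\end{proof}

\subsection{Vetoes}

Let $r=2\lfloor\log_Kn\rfloor+1$. A pattern is \emph{local} if $Y\subseteq\Ball(w,r)$ for some node $w$.

\begin{algorithm}[H]
\caption{Computing $K$-expanding samples}\label{alg:veto}
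\begin{algorithmic}[1]
\STATE All nodes compute the good table of Lemma~\ref{lem:table}.
\STATE Each $w$ collects the identifiers, palettes and sets $N^+(v)$ of all $v\in\Ball(w,r)$.
\STATE Each $w$ chooses a maximal family $\mathcal M_w$ of pairwise disjoint bad patterns with $Y\subseteq\Ball(w,r)$.
\STATE Each $w$ \emph{vetoes} every candidate $(v,i)$ used by a pattern in $\mathcal M_w$, and informs $v$.
\STATE Each $v$ selects as its sample its first candidate that no node has vetoed.
\end{algorithmic}
\end{algorithm}

The data collected by $w$ determine which patterns inside its ball are bad. The algorithm takes $O(r)$ rounds.

\begin{lemma}\label{lem:veto}
Every node has a candidate that is not vetoed. No local bad pattern uses only selected candidates.
\end{lemma}
\begin{proof}
Since the table is good, $|\mathcal M_w|<\tau$ for every $w$. A pattern uses at most one candidate of $v$, and only the at most $n$ nodes in the component of $v$ can veto its candidates. So fewer than $n\tau=m$ of them are vetoed.

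Suppose that a bad pattern with $Y\subseteq\Ball(w,r)$ uses only selected candidates. None of these was vetoed by $w$, so the pattern is disjoint from every member of $\mathcal M_w$. This contradicts the maximality of $\mathcal M_w$.
\end{proof}

\subsection{From Local to Global Expansion}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
Suppose that the samples selected by Algorithm~\ref{alg:veto} are not $K$-expanding. Take a trial on a set $F$ whose set $S$ of unlucky nodes has $|S|>|F|/K$. We will extract a local bad pattern from it.

Start with $S'=S$, and repeat the following while $S'$ is nonempty. Pick $w\in S'$, and let $S_j=S'\cap\Ball(w,2j)$ for $j\ge0$. Take the least $j$ with $|S_{j+1}|\le K|S_j|$. Record $S_j$ as a cluster, and delete $S_{j+1}$ from $S'$.

By the minimality of $j$ we have $K^j\le|S_j|\le n$. So $2j+1\le r$, and the cluster together with its neighbors lies in $\Ball(w,r)$. Every node that remains in $S'$ has distance at least $2j+3$ from $w$, and hence at least $3$ from the cluster.

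Let $X_1,X_2,\dots$ be the recorded clusters, and let $Y_k$ consist of $X_k$ and its neighbors in $F$. The clusters have pairwise distance at least $3$, so the $Y_k$ are disjoint subsets of $F$. Each step recorded at least a $1/K$ fraction of the nodes it deleted. Therefore
\[
 \sum_k|X_k|\ge\frac{|S|}K>\frac{|F|}{K^2}\ge\sum_k\frac{|Y_k|}{K^2}\ ,
\]
and some $k$ has $|X_k|\ge|Y_k|/K^2$.

For $v\in X_k$ we have $N^+(v)\cap F\subseteq Y_k$. Restricting the trial to $Y_k$ thus leaves $\Gamma(v)$ unchanged, and $v$ stays unlucky. So $Y_k$ and $X_k$, with the selected indices and the shifts of the trial, form a local bad pattern that uses only selected candidates. This contradicts Lemma~\ref{lem:veto}.
\end{proof}

\appendix

\section{Concentration and Shattering Bounds}
\label{app:bounds}

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $Z$ be a sum of independent indicator variables with mean $\mu$. Then $\Pr[Z\le\mu/2]\le e^{-\mu/8}$. Moreover, $\Pr[Z\ge\mu+t]\le e^{-t/3}$ for $t\ge\mu$, and $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\mu$.
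\end{lemma}

\begin{lemma}[Shattering {\cite{BEPS16,FG17}; see \cite[Lemma 3.1]{DGH26}}]\label{lem:shatter}
Let $c_1,c_2,c_3\ge1$ be constants with $c_1>c_3+4c_2+2$. Consider an $n$-node graph of maximum degree at most $D$, where $2\le D\le n$, whose nodes make independent random choices. Let $R$ be a random set of nodes. Suppose that each event $v\in R$ has probability at most $D^{-c_1}$ and depends only on the choices within distance $c_2$ of $v$. Then, with probability at least $1-n^{-c_3}$, every component induced by $R$ has $O(D^{2c_2}\log_Dn)$ nodes.
\end{lemma}

\section{Proof of \texorpdfstring{Lemma~\ref{lem:classes}}{the Partition Lemma}}
\label{app:classes}

We use the following result \cite{Kuh09,KS18}; see also \cite{GK21}. For every $\delta\in(0,1)$, from a proper $M$-coloring one can compute in $O(\log^*M)$ deterministic rounds a coloring with $O(1/\delta^2)$ colors in which each node $v$ has at most $\delta d_v$ neighbors of its own color.

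\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Apply this result to the identifiers, with $\delta=1/(2q)$. This takes $O(\log^*n)$ rounds. Choose a prime $p=O(q)$ such that $p>2/\delta$ and $p(p-1)$ is at least the number of colors. Assign to each color a different nonconstant affine function on $\mathbb F_p$, and let $g_v$ be the function of the color of $v$.

In step $t=0,\dots,p-1$, each unsettled node $v$ announces $g_v(t)$, and each settled node announces its class. A neighbor $u$ \emph{obstructs} an unsettled node $v$ if $g_u\ne g_v$ and they announce the same value. If at most $\delta d_v$ neighbors obstruct $v$, then $v$ settles in class $g_v(t)$.

While a neighbor $u$ is unsettled, it obstructs $v$ at most once, since distinct affine functions agree in at most one point. After settling it obstructs $v$ at most once more, since $g_v$ is injective. So $v$ meets at most $2d_v$ obstructions in total. It fails to settle in at most $2/\delta<p$ steps, and hence it settles.

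Orient each edge inside a class towards the endpoint that settled first, breaking ties by identifier. Every out-neighbor $u$ of $v$ either has $g_u=g_v$ or obstructed $v$ in the step in which $v$ settled. There are at most $2\delta d_v=d_v/q$ such neighbors.
\end{proof}

\end{document}
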